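# Predictive recursion under random orderings: the limit of the permutation distribution and sharp rates for the permutation average

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive recursion is a one-pass stochastic approximation algorithm for learning a mixing distribution. Its output depends on the order of the data, so it is commonly rerun on random permutations. The average of the runs is reported, and their spread serves as a measure of uncertainty. We analyze both devices for Gaussian location mixtures with an arbitrary compactly supported mixing distribution $G^*$ and step sizes $w_n\sim n^{-\theta}$. For $\theta<\frac12$ and entire features $\psi$ of at most Gaussian growth, the permutation distribution and the sampling distribution of the error are both asymptotically normal with variance $\frac12w_n\operatorname{Var}_{G^*}(\psi)$. For every $\theta\in(\frac12,1)$, the range used in practice, permutation intervals can have coverage tending to zero. We also prove that the permutation average converges almost surely at the Hellinger rate $n^{-\min\{\theta,(1-\theta)/2\}+\epsilon}$. This exponent is sharp for the risk at every $\theta$, and its best value is $\frac13$.

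## 1 Introduction

Learning a mixing distribution from noisy observations is a basic task in density estimation and empirical Bayes. Predictive recursion (PR) [19, 18] does this with one multiplicative update per observation. Since the result depends on the order of the sample, Newton [18] proposed to average it over permutations. Dixit and Martin [6] proposed to use the distribution of the output over permutations as a substitute for its sampling distribution, and to build confidence intervals from it.

Two questions about these procedures have remained open. Does the permutation distribution reproduce the sampling error? Does averaging improve the rate of convergence? We answer both for Gaussian location mixtures. Our contributions are the following.

(i) For $\theta\in(0,\frac12)$ we prove a central limit theorem for PR under i.i.d. sampling and show that the permutation distribution has the same limit (Theorem 5.1). The true mixing distribution may be discrete, continuous or singular.

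(ii) We show that the threshold $\frac12$ is sharp and that the restriction to entire features is necessary (Theorem 5.2).

(iii) We find the sharp rate exponent of the permutation average for every $\theta\in(0,1)$ (Theorems 4.1 and 4.2). At $\theta=\frac13$ the average is polynomially more accurate, in the worst case, than a single run with any $\theta$.

(iv) We derive asymptotically exact confidence intervals for moments, density values and empirical Bayes rules (Section 6).

**Table 1.** Known and new results. Rates are in Hellinger distance.

| $\theta$ | Object | Result | Ref. |
|---|---|---|---|
| $(\frac23,1)$ | single run | $o(n^{-(1-\theta)/2})$, exponent below $\frac16$ | [16] |
| $(\frac12,1]$ | permutation average | consistency | [24] |
| $(0,1)$ | permutation average | $o(n^{-\min\{\theta,(1-\theta)/2\}+\epsilon})$, sharp | Thms. 4.1, 4.2 |
| $(0,\frac12)$ | permutation distribution | same normal limit as the sampling distribution | Thm. 5.1 |
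| $(\frac12,1)$ | permutation distribution | can miss the truth | Thm. 5.2 |

### 1.1 Literature Review and Placement of the Results

We begin with consistency and rates. Tokdar, Martin and Ghosh [24] proved consistency on compact parameter sets and viewed the permutation average as a Rao–Blackwellization. Martin and Tokdar [16] obtained the rate in Table 1 for general kernels, also under misspecification. Martin [14] obtained nearly parametric rates when the support is finite and known. Improving the nonparametric rate is listed as an open problem in [15], and Favaro and Fortini [7] note that the sharpness of the exponent $(1-\theta)/2$ is open. We know of no earlier result in which permutation averaging improves the rate.

Next we turn to uncertainty quantification. Dixit and Martin [6] support their proposal by an approximate argument and by simulations. Fortini and Petrone [9] derive Gaussian approximations under the quasi-Bayes law, in which the recursion itself generates the data. To our knowledge, no limit law was known for the permutation distribution, or for PR on a continuum of parameters under i.i.d. sampling.

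Finally, we credit the techniques. On a finite parameter set PR is the Soft-Bayes algorithm [20], and the entropy inequality behind Lemma 3.2 is the one used there and in [24]. Comparing with an earlier iterate to control the last one is a device of Shamir and Zhang [23]. Hermite expansions and moment matching are standard for Gaussian mixtures [3, 25]. Flores [8] gives a gradient flow description of PR. We use a dual description, related to the duality between Bregman iterations and gradient descent [26]. We combine it with a smoothing estimate of Brézis [2], a self-concordance bound as in Bach [1], and the two-permutation criterion of Hoeffding [11]. For strongly convex problems it is classical that iterate averaging removes most of the variance and leaves a bias of the order of the step size [22, 5].

## 2 Mathematical Background – Predictive Recursion and Random Orderings

Let $\varphi$ be the standard normal density on $\mathbb R^d$ and let $U=[-M,M]^d$. For a probability measure $G$ on $U$ write $G(\psi)=\int\psi\,dG$ and $m_G(x)=\int\varphi(x-u)\,G(du)$. Predictive recursion is the scheme
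$$G_i(du)=\big(1+w_i(r_i(u)-1)\big)\,G_{i-1}(du),\qquad r_i(u)=\frac{\varphi(X_i-u)}{m_{G_{i-1}}(X_i)}.\tag{PR}$$

### 2.1 Assumptions on the Model

The following assumption is in force throughout.

**Assumption 2.1.** The observations $X_1,X_2,\dots$ are i.i.d. with density $m^*=m_{G^*}$, where $G^*$ is a probability measure on $U$. The initial guess $G_0$ has a density on $U$ that is bounded away from zero. The step sizes are $w_i=(i+i_0)^{-\theta}$ with $i_0>0$ and $\theta\in(0,1)$.

Put $t_n=\sum_{i\le n}w_i\asymp n^{1-\theta}$, $\mathcal F_i=\sigma(X_1,\dots,X_i)$ and $\mathbb E_i=\mathbb E[\,\cdot\mid\mathcal F_i]$. We work in the Hilbert space $\mathcal H=L^2(m^*)$ and define
$$\kappa_u=\frac{\varphi(\cdot-u)}{m^*},\qquad e_G=\frac{m_G}{m^*}-1=\int(\kappa_u-1)\,G(du),\qquad e_i=e_{G_i}.$$
Thus $\|e_G\|^2$ is a $\chi^2$-divergence, and $\|e_G\|$ dominates the Hellinger distance between $m_G$ and $m^*$. Uniformly in $G$,
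$$e^{-C(1+|x|)}\le m_G(x)/\varphi(x)\le e^{C(1+|x|)}.\tag{1}$$
Hence $u\mapsto\kappa_u$ is a smooth map into $\mathcal H$, and $\|\kappa_u-1\|\le\beta$ on $U$ for a constant $\beta=\beta(d,M)$.

**Definition 2.2.** The class $\mathcal E$ consists of all $\psi:U\to\mathbb R$ that extend to entire functions on $\mathbb C^d$ with $|\psi(z)|\le Ce^{C|z|^2}$ for some $C$.

This class is an algebra. It contains the polynomials, the functions $u\mapsto\varphi(x-u)$, and $u\mapsto\int h(x)\varphi(x-u)\,dx$ for bounded measurable $h$. The corresponding features $G(\psi)$ are the moments of $G$, the values of $m_G$, and the probabilities under $m_G$.

### 2.2 Permutation Methods

Run (PR) on a uniformly random permutation of $X_1,\dots,X_n$. The law of the output given the data is the *permutation distribution*, and its mean is the *permutation average* $\bar G_n$.

Let $\mathcal S_n$ be generated by the empirical measure of $X_1,\dots,X_n$. By exchangeability, the permutation distribution is the conditional law of $G_n$ given $\mathcal S_n$. In particular,
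$$\bar e_n:=e_{\bar G_n}=\mathbb E[e_n\mid\mathcal S_n].$$

**Example 2.3** (Two-point mixture). Let $d=1$ and $M=2$, let $G_0$ be uniform, and let $G^*=\frac12(\delta_{-1}+\delta_1)$. We will use the features
$$\psi_0(u)=\int\tanh(x)\,\varphi(x-u)\,dx,\qquad\psi_1(u)=(u^2-1)^2.$$

## 3 Preliminary Discussion on a Linear Expansion of the Last Iterate

Our positive results rest on one expansion: up to a small remainder, $e_n$ is a sum of independent contributions from the last few observations. We state it here and give the proofs in Appendix B.

Fix a large horizon $n$ and put
$$w=w_n,\qquad t=t_n,\qquad a=w+t^{-1/2}\asymp n^{-\rho},\qquad\rho=\min\{\theta,\tfrac{1-\theta}2\},$$
$$\omega=(\log\log n)^{1/8},\qquad B=\omega\sqrt{\log n},\qquad D=\lceil\omega^{-4}\log n\rceil.$$

We use the following conventions.

- A quantity is *negligible* if it has a deterministic bound that is $O(n^{-A})$ for every $A$.
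- An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Union bounds over polynomially many indices are taken without comment.
- We write $x\lesssim y$ if $x\le n^{C/\omega}y$ up to a negligible additive term. For example, $\log n\lesssim1$ and $\sum_{i\le n}w_i^2\lesssim1+tw$.
- Constants $c,C>0$ may depend on $d$, $M$, $G_0$, the step sizes and fixed auxiliary choices, but not on $n$ or on running indices.

Let $\mathbb D=\{z\in\mathbb C^d:\max_l|z_l|\le\sqrt D\}$ and $|f|_{\mathbb D}=\sup_{\mathbb D}|f|$. For $z\in\mathbb D$,
$$|\varphi(x-z)|/\varphi(x)=|e^{x\cdot z-z\cdot z/2}|\le e^{C\sqrt D(\sqrt D+|x|)}.\tag{2}$$
By (1) and (2) we can fix $L=n^{C/\omega}$ such that
$$|\varphi(x-z)/m_G(x)|\le L\qquad\text{for all }G,\ |x|\le B,\ z\in\mathbb D.\tag{3}$$
Since $\mathbb P(|X_1|>B)\le n^{-c\omega^2}$, the event $\Omega_n=\{\max_{i\le n}|X_i|\le B\}$ holds w.o.p. By Cauchy–Schwarz, the region $|x|>B$ also contributes negligibly to the $m^*$-integral of any fixed power of the bounds in (1) and (2). This justifies all truncations below.

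The first lemma represents holomorphic features as linear functionals of the mixture density.

**Lemma 3.1.** *There are a negligible $\nu_n$ and a linear map $f\mapsto p[f]\in\mathcal H$, defined for $f$ holomorphic near $\mathbb D$ with real Taylor coefficients, such that*
$$\|p[f]\|\le n^{C/\omega}|f|_{\mathbb D},\qquad\sup_{u\in U}|f(u)-\langle p[f],\kappa_u\rangle|\le\nu_n|f|_{\mathbb D}.$$

Consequently, for every $G$,
$$|G(f)-G^*(f)-\langle p[f],e_G\rangle|\le2\nu_n|f|_{\mathbb D}.\tag{4}$$
Every $\psi\in\mathcal E$ satisfies $|\psi|_{\mathbb D}\lesssim1$. Taking $f(z)=\kappa_z(x)$ in (4) gives
$$|e_G(x)|\lesssim\|e_G\|\qquad\text{for }|x|\le B.\tag{5}$$

**Lemma 3.2.** *W.o.p., $\sum_{i\le n}w_i\|e_{i-1}\|^2\lesssim1+tw$ and $\max_{n/2\le i\le n}\|e_i\|^2\lesssim w+1/t$.*

Let $n_0$ be the first index with $w_{n_0}\le1/(4L)$, so that $n_0\lesssim1$. For $\Lambda\in\mathcal H$ define
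$$\Phi(\Lambda)=\log\int e^{\langle\Lambda,\kappa_u-1\rangle}G_{n_0}(du),\qquad\Gamma_\Lambda(du)=e^{\langle\Lambda,\kappa_u-1\rangle-\Phi(\Lambda)}G_{n_0}(du).$$
Then $\nabla\Phi(\Lambda)=e_{\Gamma_\Lambda}$, and $\nabla^2\Phi(\Lambda)$ is the covariance operator of $\kappa_u$ under $\Gamma_\Lambda$. Hence $0\preceq\nabla^2\Phi\preceq\beta^2I$. The next lemma identifies PR with perturbed stochastic gradient descent on this smooth convex function.

**Lemma 3.3.** *There is an adapted sequence with $\Lambda_{n_0}=0$ and*
$$\Lambda_i=\Lambda_{i-1}-w_i\nabla\Phi(\Lambda_{i-1})+w_i(\xi_i+\zeta_i+b_i),\qquad n_0<i\le n,\tag{6}$$
*that has the following properties.*

*(a) $\xi_i=\xi(X_i)$ for a deterministic map $\xi$ with $\mathbb E\xi_i=0$ and $\sup_x\|\xi(x)\|\lesssim1$. Uniformly in $x$ and $u\in U$, we have $\langle\xi(x),\kappa_u\rangle=\mathbf 1_{\{|x|\le B\}}\kappa_u(x)-1$ up to a negligible error.*

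*(b) $\mathbb E_{i-1}\zeta_i=0$ and $\|\zeta_i\|\lesssim\|e_{i-1}\|$.*

*(c) On $\Omega_n$ we have $\|b_i\|\lesssim w_i+\|e_{i-1}\|^2$, and both $\sup_U|\log(dG_i/d\Gamma_{\Lambda_i})|$ and $\|e_i-\nabla\Phi(\Lambda_i)\|$ are negligible.*

The function $\Phi$ need not have a minimizer. We therefore linearize (6) at a random point with small gradient.

**Proposition 3.4.** *Fix $\eta\in(0,\rho/4)$ and put $T=n^{-4\eta}/a$ and $a'=n^{3\eta}a$. Let $j$ be the largest index with $t_n-t_j\ge T$. There is an $\mathcal F_j$-measurable $v\in\mathcal H$ such that, with $H=\nabla^2\Phi(v)$ and $P_i=\prod_{l=i+1}^n(I-w_lH)$, w.o.p.*
$$\Big\|e_n-\sum_{i=j+1}^nw_iHP_i\xi_i\Big\|\lesssim a',\qquad\|\nabla\Phi(v)\|\lesssim a',\qquad\|\Lambda_n\|\lesssim ta.$$

Here $T$ grows polynomially and $T\le\sqrt t$. The window therefore has length $N=n-j\asymp T/w=o(n)$. We will also use
$$\sqrt{w/T}\le n^{2\eta}a,\qquad\sum_{i=j+1}^nw_iHP_i=I-P_j,\qquad0\preceq P_i\preceq I.\tag{7}$$

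## 4 Convergence for the Permutation Average

Averaging over orderings replaces each $\xi_i$ in the expansion by a sample mean. This gives the following rate.

**Theorem 4.1.** *Let $\rho=\min\{\theta,\frac{1-\theta}2\}$. For every $\epsilon>0$,*
$$\text{(i)}\ \ \|\bar e_n\|\in o(n^{-\rho+\epsilon})\ \text{ a.s.},\qquad\text{and}\qquad\text{(ii)}\ \ \big(\mathbb E\|\bar e_n\|^2\big)^{1/2}\in o(n^{-\rho+\epsilon}).$$

*Proof.* Suppose that a random variable $W\ge0$ is bounded by a power of $n$ and that $W\lesssim a'$ w.o.p. Then every conditional expectation of $W$ has the same two properties. This follows from Markov's inequality, applied to the conditional probability of the exceptional event.

Apply Proposition 3.4 with $3\eta<\epsilon$. Let $\mathcal T_n$ be generated by $\mathcal F_j$ and the empirical measure of $X_{j+1},\dots,X_n$, so that $\mathcal S_n\subset\mathcal T_n$. For $i>j$,
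$$\mathbb E[\xi_i\mid\mathcal T_n]=\bar\xi:=\frac1N\sum_{l=j+1}^n\xi_l.$$
By Lemma A.1 and (7), $\|\bar\xi\|\lesssim N^{-1/2}\lesssim a'$ w.o.p. The operator $H$ is $\mathcal T_n$-measurable, so w.o.p.
$$\big\|\mathbb E[e_n\mid\mathcal T_n]\big\|\lesssim\|(I-P_j)\bar\xi\|+a'\lesssim a'.$$
Conditioning on $\mathcal S_n$ gives $\|\bar e_n\|\lesssim a'$ w.o.p. Claim (i) follows from the Borel–Cantelli lemma, and claim (ii) from $\|\bar e_n\|\le\beta$. ∎

Both terms of $a=w+t^{-1/2}$ are biases that averaging cannot remove.

**Theorem 4.2.** *Let $d=1$.*

*(i) If $\theta\ge\frac13$, then in Example 2.3 we have $\mathbb E\|\bar e_n\|\ge n^{-(1-\theta)/2-\epsilon}$ for every $\epsilon>0$ and all large $n$.*

*(ii) If $\theta<\frac12$ and $G^*$ has infinite support, then $\limsup_n n^\theta\,\mathbb E\|\bar e_n\|>0$.*

The proof is in Appendix C. By (3), $\|e_G\|$ is $\lesssim$ the Hellinger distance, so the exponent $\rho$ is also sharp for the Hellinger risk.

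The best choice is $\theta=\frac13$, with rate $n^{-1/3+\epsilon}$. A single run cannot match this. In Example 2.3 its error exceeds $n^{-1/4-\epsilon}$ with probability tending to one, whatever $\theta$ is. This follows from (4), together with Theorem 5.1 when $\theta<\frac12$ and with (16) below when $\theta\ge\frac12$.

**Remark 4.3.** The proof only permutes the last $N$ observations. By Lemma 3.2, using $K$ random permutations of this window adds $\lesssim(w+1/t)/K$ to the mean squared error. For $\theta=\frac13$ one can take $K=\lceil n^{1/3}\rceil$, and $N=O(n^{2/3})$. The rate in Theorem 4.1(ii) is then attained with $O(n)$ updates in total.

## 5 Convergence for the Permutation Distribution

For $\theta<\frac12$ the linear term in Proposition 3.4 dominates the remainder. For a feature $\psi$ put
$$Z_n=\frac{G_n(\psi)-G^*(\psi)}{\sqrt{w_n}},\qquad\sigma^2=\tfrac12\operatorname{Var}_{G^*}(\psi),$$
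and let $F_\sigma$ be the distribution function of $\mathcal N(0,\sigma^2)$.

**Theorem 5.1.** *Let $\theta\in(0,\frac12)$ and $\psi\in\mathcal E$.*

*(i) $Z_n\to\mathcal N(0,\sigma^2)$ in distribution.*

*(ii) If $\sigma>0$, then $\sup_x|\mathbb P(Z_n\le x\mid\mathcal S_n)-F_\sigma(x)|\to0$ in probability.*

*Proof.* **Step 1: linearization.** Since $\rho>\theta/2$, we can choose $\eta$ so that $a'\le n^{-\eta}\sqrt w$. Put $p=p[\psi]$ and $\gamma_i=HP_ip\in\mathcal H$. By (4) and Proposition 3.4,
$$Z_n=\sum_{i=j+1}^nc_i(X_i)+o_{\mathbb P}(1),\qquad c_i(x)=\frac{w_i}{\sqrt w}\langle\gamma_i,\xi(x)\rangle.\tag{8}$$
Given $\mathcal F_j$, the summands are independent and centered, and $\sup|c_i|\lesssim\sqrt w$.

**Step 2: covariances.** Let $\Gamma=\Gamma_v$ and $\tilde\kappa_u=\kappa_u-1-e_\Gamma$, so that $H=\int\tilde\kappa_u\otimes\tilde\kappa_u\,\Gamma(du)$. Then
$$\gamma_i=\int\langle P_ip,\tilde\kappa_u\rangle\,\kappa_u\,\Gamma(du).$$
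The scalar factor in this integral has $\Gamma$-mean zero and absolute value $\lesssim1$. Lemma 3.3(a) therefore gives $\langle\gamma_i,\xi(x)\rangle=\mathbf 1_{\{|x|\le B\}}\gamma_i(x)$ up to a negligible error. Removing the indicator costs a negligible error in $\mathcal H$.

Define a measure $\mu_n$ on $[0,\beta^2]$ by $\int g\,d\mu_n=\langle p,Hg(H)p\rangle$, and let $\pi_i(\lambda)=\prod_{l=i+1}^n(1-w_l\lambda)$. Up to a negligible error,
$$\langle c_i,c_l\rangle=\frac{w_iw_l}{w}\int\lambda\,\pi_i(\lambda)\pi_l(\lambda)\,\mu_n(d\lambda),\tag{9}$$
and the right side is nonnegative.

**Step 3: the limit of $\mu_n$.** We have $\|e_\Gamma\|=\|\nabla\Phi(v)\|\to0$ in probability. Since $U$ is compact and Gaussian convolution is injective, $\Gamma\to G^*$ weakly in probability. Up to a negligible error, the $k$-th moment of $\mu_n$ equals
$$\int\big(\psi(u_0)-\Gamma(\psi)\big)\prod_{l=1}^k\langle\tilde\kappa_{u_{l-1}},\tilde\kappa_{u_l}\rangle\,\big(\psi(u_k)-\Gamma(\psi)\big)\,d\Gamma^{\otimes(k+1)}.$$
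Let $J$ be the positive integral operator on $L^2(G^*)$ with kernel $\langle\kappa_u-1,\kappa_{u'}-1\rangle$. Let $\mu$ be its spectral measure at the vector $\psi-G^*(\psi)$. The moments above converge to those of $\mu$, so $\mu_n\to\mu$ weakly in probability.

The total mass of $\mu$ is $2\sigma^2$, and $\mu(\{0\})=0$. Indeed, $Jf=0$ implies that the signed measure $(f-G^*(f))\,G^*$ has zero Gaussian convolution. Thus the kernel of $J$ consists of the constants, which are orthogonal to $\psi-G^*(\psi)$.

**Step 4: the variance.** We have $\pi_i^2-\pi_{i-1}^2=w_i\lambda(2-w_i\lambda)\pi_i^2$, and $w_i/w\to1$ uniformly on the window. By (9),
$$\sum_i\|c_i\|^2=\big(\tfrac12+o(1)\big)\int(1-\pi_j^2)\,d\mu_n+o(1).$$
Since $0\le\pi_j(\lambda)\le e^{-\lambda T}$ and $\mu(\{0\})=0$, this tends to $\sigma^2$ in probability. Lindeberg's theorem, applied conditionally on $\mathcal F_j$, proves (i).

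**Step 5: a second ordering.** Let $\tau$ be an independent uniform permutation of $\{j+1,\dots,n\}$. Let $Z_n'$ be the statistic obtained after moving each $X_i$ with $i>j$ to position $\tau(i)$. The new sample is i.i.d. and has the same first $j$ entries, so (8) gives
$$Z_n'=\sum_ic_{\tau(i)}(X_i)+o_{\mathbb P}(1).$$
Given $\mathcal F_j$ and $\tau$, the two linear terms have covariance $\sum_i\langle c_i,c_{\tau(i)}\rangle$. By (9), this is nonnegative up to a negligible error. By (7), its average over $\tau$ is
$$\frac1N\Big\|\sum_ic_i\Big\|^2\lesssim\frac1{Nw}\lesssim\frac1T.$$
Hence the covariance tends to zero in probability. By Lindeberg's theorem, $(Z_n,Z_n')$ converges to a pair of independent $\mathcal N(0,\sigma^2)$ variables.

Given the $\sigma$-field $\mathcal T_n$ from Section 4, the variables $Z_n$ and $Z_n'$ are i.i.d. Therefore $\mathbb P(Z_n\le x\mid\mathcal T_n)$ has mean tending to $F_\sigma(x)$ and second moment tending to $F_\sigma(x)^2$. It converges to $F_\sigma(x)$ in $L^2$, and so does its conditional expectation given $\mathcal S_n$. Monotonicity and the continuity of $F_\sigma$ make the convergence uniform in $x$. ∎

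The limiting variance is the same as for the running average $Y_i=(1-w_i)Y_{i-1}+w_i\psi(U_i)$ of directly observed latent variables $U_i\sim G^*$. The observation noise does not appear in it.

The next theorem shows that both hypotheses matter. Its proof is in Appendix C.

**Theorem 5.2.** *Let $d=1$.*

*(i) Let $\theta\in(\frac12,1)$, and take $\psi=\psi_0+\psi_1$ in Example 2.3. Then $\psi\in\mathcal E$ and $\sigma>0$, but $Z_n\to+\infty$ in probability.*

*(ii) Let $\theta\in(0,1)$ and let $\psi$ be bounded and measurable. If $(Z_n)$ is tight for every $G^*$, then $\psi$ is the restriction of an entire function.*

In particular, Theorem 5.1 cannot extend to the distribution function of $G^*$. We do not treat the boundary case $\theta=\frac12$, entire functions that grow faster than those in $\mathcal E$, or other kernels.

## 6 Application in Uncertainty Quantification

Fix $\alpha\in(0,1)$. Let $q_-$ and $q_+$ be the quantiles of order $\alpha/2$ and $1-\alpha/2$ of the permutation distribution of $G_n(\psi)$. Let $z_\alpha$ be the standard normal quantile of order $1-\alpha/2$.

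**Corollary 6.1.** *Let $\theta<\frac12$ and let $\psi\in\mathcal E$ satisfy $\sigma>0$. Then each of the intervals*
$$G_n(\psi)\pm\tfrac12(q_+-q_-)\qquad\text{and}\qquad G_n(\psi)\pm z_\alpha\sqrt{\tfrac12w_n\operatorname{Var}_{G_n}(\psi)}$$
*covers $G^*(\psi)$ with probability tending to $1-\alpha$. The percentile interval $[q_-,q_+]$ has coverage tending to one. In the setting of Theorem 5.2(i), the percentile interval has coverage tending to zero.*

*Proof.* Theorem 5.1(ii) gives $q_\pm=G^*(\psi)\pm\sqrt{w_n}\,(\sigma z_\alpha+o_{\mathbb P}(1))$. Theorem 5.1(i), applied to $\psi$ and $\psi^2$, gives $\operatorname{Var}_{G_n}(\psi)\to2\sigma^2$ in probability. The claims for $\theta<\frac12$ follow from Slutsky's lemma. In the setting of Theorem 5.2(i), $\mathbb P(Z_n\le0\mid\mathcal S_n)\to0$ in probability, so $q_->G^*(\psi)$ with probability tending to one. ∎

Thus, for slowly decaying steps, the spread over orderings measures the error of a single run correctly. It can even be computed from that run alone. The customary choice $\theta=0.67$ [15] lies in the range where coverage can fail.

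**Remark 6.2.** Let $d=1$ and let $\hat u_G(x)=\int u\,\varphi(x-u)\,G(du)/m_G(x)$ be the empirical Bayes rule. With $\psi(u)=(u-\hat u_{G^*}(x))\kappa_u(x)\in\mathcal E$,
$$\hat u_{G_n}(x)-\hat u_{G^*}(x)=\frac{G_n(\psi)-G^*(\psi)}{1+e_n(x)}.$$
The denominator tends to one in probability. Theorem 5.1 therefore holds for $\hat u_{G_n}(x)$ as well, and $\sigma>0$ unless $G^*$ is a point mass.

## A Auxiliary Results

The first lemma covers Hilbert space martingales, for which see [21], and also allows a contraction between the steps.

**Lemma A.1.** *In a Hilbert space let $z_j=0$ and $z_i=z_i'+Y_i$ for $j<i\le k$. Suppose that $z_i'$ is $\mathcal F_{i-1}$-measurable with $\|z_i'\|\le\|z_{i-1}\|$, and that the $Y_i$ are martingale differences with deterministic bounds $\|Y_i\|\le y_i$. Put $V=\sum_iy_i^2$. Then for $x>0$,*
$$\mathbb P\big(\max_i\|z_i\|>(2+x)\sqrt V\big)\le e^{-x^2/2}.$$
*In particular, $\max_i\|z_i\|\lesssim\sqrt V$ w.o.p.*

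*Proof.* The function $F(z)=(V+\|z\|^2)^{1/2}$ increases with $\|z\|$ and satisfies $\|\nabla F\|\le1$ and $\nabla^2F\preceq V^{-1/2}I$. Hence
$$F(z_i)\le F(z_{i-1})+\langle\nabla F(z_i'),Y_i\rangle+\frac{y_i^2}{2\sqrt V}.$$
Sum over $i$ and apply the maximal Azuma–Hoeffding inequality [10]. For the last claim take $x=\log n$. ∎

Now consider gradient descent $y_i=y_{i-1}-w_i\nabla\Phi(y_{i-1})$ for $j<i\le k$, with $w_i\le\min\{1,\beta^{-2}\}$ and $S=t_k-t_j$. We use these standard consequences of convexity and smoothness [17]:

- The map $I-w_i\nabla\Phi$ is nonexpansive, and therefore $\|\nabla\Phi(y_i)\|$ is nonincreasing.
- Each step decreases $\Phi$ by at least $\frac12w_i\|\nabla\Phi(y_{i-1})\|^2$.
- For every $v$, $\Phi(y_k)-\Phi(v)\le\|y_j-v\|^2/(2S)$.

They imply a discrete form of the smoothing estimate in [2].

**Lemma A.2.** *If $S\ge3$, then $\|\nabla\Phi(y_k)\|\le3\big(\|\nabla\Phi(v)\|+\|y_j-v\|/S\big)$ for every $v$.*

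*Proof.* Put $g=\|\nabla\Phi(v)\|$ and $\delta=\|y_j-v\|$. Nonexpansiveness gives $\|y_k-v\|\le\delta+Sg$. By convexity, $\Phi(y_k)\ge\Phi(v)-g(\delta+Sg)$. Choose $l$ with $t_l-t_j\in[S/3,2S/3]$. Then
$$\frac S6\|\nabla\Phi(y_k)\|^2\le\Phi(y_l)-\Phi(y_k)\le\frac{3\delta^2}{2S}+g\delta+Sg^2,$$
which implies the claim. ∎

## B Proofs of Section 3

### B.1 Proof of Lemma 3.1

Write $f(z)=\sum_\alpha f_\alpha z^\alpha$ and set
$$p[f]=\sum_{\alpha\in\{0,\dots,D\}^d}f_\alpha\,\mathrm{He}_\alpha.$$
The Hermite polynomials $\mathrm{He}_\alpha$ are orthogonal in $L^2(\varphi)$ with squared norm $\alpha!$, and $\langle\mathrm{He}_\alpha,\kappa_u\rangle=\int\mathrm{He}_\alpha(x)\varphi(x-u)\,dx=u^\alpha$.

Cauchy's estimate gives $|f_\alpha|\le|f|_{\mathbb D}D^{-|\alpha|/2}$. The approximation error on $U$ is therefore at most $C(M/\sqrt D)^D|f|_{\mathbb D}$. The factor $(M/\sqrt D)^D$ is at most $n^{-c\omega^4}$, which is negligible.

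Since $\alpha!\le D^{|\alpha|}$, we also have $\|p[f]\|_{L^2(\varphi)}\le(D+1)^{d/2}|f|_{\mathbb D}$. On the span of these Hermite polynomials, each partial derivative has $L^2(\varphi)$-operator norm at most $\sqrt D$. Translation by $u\in U$ is the operator $e^{u\cdot\nabla}$, so its norm is at most $e^{dM\sqrt D}$. Finally,
$$\|p[f]\|^2=\int\|p[f](\cdot+u)\|^2_{L^2(\varphi)}\,G^*(du)\le e^{2dM\sqrt D}(D+1)^d\,|f|^2_{\mathbb D}.\qquad∎$$

### B.2 Proof of Lemma 3.2

Let $Q$ be the law of $(1-n^{-3})U_1+n^{-3}U_2$, where $U_1\sim G^*$ and $U_2$ is independent and uniform on $U$. Its density is at most $Cn^{3d}$. Since $G_{n_0}\ge(1-w_1)^{n_0}G_0$ and $u\mapsto\kappa_u$ is Lipschitz,
$$\mathrm{KL}(Q\|G_{n_0})\lesssim1,\qquad\|e_Q\|\le Cn^{-3}.\tag{10}$$

Put $\Delta(G)=\mathrm{KL}(m^*\|m_G)=\int(e_G-\log(1+e_G))\,m^*$ and $\Delta_i=\Delta(G_i)$. For $1+y\in[1/L,L]$,
$$\frac{y^2}{2L^2}\le y-\log(1+y)\le\frac{L^2y^2}2.$$
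By (3), every ratio of two mixture densities lies in $[1/L,L]$ on $|x|\le B$. Hence $\Delta(G)\lesssim\|e_G\|^2\lesssim\Delta(G)$.

**Step 1: an entropy inequality.** Fix $n_0\le j<k\le n$ and $Q'\in\{Q,G_j\}$. For $j<i\le k$ let
$$Y_i=\Big(\frac{m_{Q'}(X_i)}{m_{G_{i-1}}(X_i)}-1\Big)\mathbf 1_{\{|X_i|\le B\}},\qquad s_i=\frac{w_i}{2L^2w_j}.$$
For a negligible $\nu$,
$$\mathbb E_{i-1}Y_i\ge\Delta_{i-1}-\Delta(Q')+\frac{\mathbb E_{i-1}Y_i^2}{2L^2}-\nu.$$
Since $|s_iY_i|\le1$ and $s_i\le1/(2L^2)$,
$$\mathbb E_{i-1}e^{-s_iY_i}\le\exp\big(-s_i\mathbb E_{i-1}Y_i+s_i^2\mathbb E_{i-1}Y_i^2\big)\le e^{-s_i(\Delta_{i-1}-\Delta(Q')-\nu)}.$$
Markov's inequality for the resulting supermartingale shows that w.o.p.
$$\sum_is_i\big(\Delta_{i-1}-\Delta(Q')-\nu-Y_i\big)\le\log^2n.$$
On $\Omega_n$, the inequality $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$ gives
$$\sum_iw_iY_i-L^2\sum_iw_i^2\le\int\log\frac{dG_k}{dG_j}\,dQ'\le\mathrm{KL}(Q'\|G_j).$$
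Thus, w.o.p. and simultaneously for all $j$, $k$ and both choices of $Q'$,
$$\sum_{i=j+1}^kw_i\big(\Delta_{i-1}-\Delta(Q')\big)\lesssim\mathrm{KL}(Q'\|G_j)+w_j+\sum_{i=j+1}^kw_i^2.\tag{11}$$
Take $j=n_0$, $k=n$ and $Q'=Q$, and use (10). The first $n_0$ terms contribute $\lesssim1$, so the first claim follows.

**Step 2: a good iterate close to $k$.** Fix $k\in[n/2,n]$. For $S\le S_0:=t_k-t_{\lceil n/4\rceil}$ define
$$\underline\Delta(S)=\min\{\Delta_i:\ i\le k,\ t_k-t_i\le S\}.$$
Since $S_0\ge ct$, the first claim gives $\underline\Delta(S_0)\lesssim w+1/t$.

Let $S\in[2,S_0]$, and let $j$ attain $\underline\Delta(S)$. If $t_k-t_j\le S/2$, then $\underline\Delta(S/2)=\underline\Delta(S)$. Otherwise apply (11) with $Q'=G_j$. Every term on its left side is nonnegative, and the terms with $t_k-t_{i-1}\le S/2$ have total weight at least $S/4$. In both cases
$$\underline\Delta(S/2)-\underline\Delta(S)\lesssim\frac{w+wS}{S}\lesssim w.$$
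After at most $\log_2n$ halvings we find an index $j\ge n/4$ with $0\le t_k-t_j\le2$ and $\|e_j\|^2\lesssim w+1/t$.

**Step 3: the remaining steps.** We have
$$e_i-e_{i-1}=w_i\int(\kappa_u-1)(r_i(u)-1)\,G_{i-1}(du).$$
This increment has norm at most $2\beta w_i$. Its conditional mean has norm at most $Cw_i\|e_{i-1}\|$, by (1) and the identity
$$\mathbb E_{i-1}r_i(u)-1=-\big\langle e_{i-1},\varphi(\cdot-u)/m_{G_{i-1}}\big\rangle.$$
By Lemma A.1, w.o.p. the martingale part is $\lesssim\sqrt w$ on every window after $n/4$ of total weight at most $2$. Gronwall's inequality gives $\|e_k\|\lesssim\|e_j\|+\sqrt w$, which is the second claim. ∎

### B.3 Proof of Lemma 3.3

Write $e=e_{i-1}$ and define the entire functions
$$f_i(z)=\mathbf 1_{\{|X_i|\le B\}}\kappa_z(X_i),\qquad g_i(z)=-e(X_i)f_i(z).$$
By (3) and (5), $|f_i|_{\mathbb D}\lesssim1$ and $|g_i|_{\mathbb D}\lesssim\|e\|$. Uniformly on $\mathbb D$ and up to negligible errors, $\mathbb Ef_i(z)=1$ and $\mathbb E_{i-1}g_i(z)=-\langle e,\kappa_z\rangle$. Here the inner product is extended bilinearly.

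If $|X_i|\le B$, then $r_i=f_i+g_i+e(X_i)^2r_i$, and $|w_i(r_i-1)|\le\frac12$ on $\mathbb D$. Therefore
$$\frac{\log(1+w_i(r_i(z)-1))}{w_i}=-\langle e,\kappa_z\rangle+(f_i-\mathbb Ef_i)(z)+(g_i-\mathbb E_{i-1}g_i)(z)+h_i(z),$$
where $h_i$ is holomorphic near $\mathbb D$ and $|h_i|_{\mathbb D}\lesssim w_i+\|e\|^2$. If $|X_i|>B$, set $h_i=0$. Define
$$\xi_i=p[f_i-\mathbb Ef_i],\qquad\zeta_i=p[g_i-\mathbb E_{i-1}g_i],$$
$$\Lambda_i=\Lambda_{i-1}+w_i\big(-e_{i-1}+\xi_i+\zeta_i+p[h_i]\big).$$
The map $p$ is linear in finitely many Taylor coefficients, so it commutes with expectations. Lemma 3.1 now gives (a) and (b).

On $\Omega_n$, summing the logarithms shows that $\log(dG_i/dG_{n_0})(u)-\langle\Lambda_i,\kappa_u\rangle$ is negligible, uniformly on $U$. Since $G_i$ and $\Gamma_{\Lambda_i}$ are both probability measures, their log-density ratio is negligible. So is $e_i-\nabla\Phi(\Lambda_i)$. With $b_i=p[h_i]+\nabla\Phi(\Lambda_{i-1})-e_{i-1}$ we obtain (6) and (c). ∎

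### B.4 Proof of Proposition 3.4

All random estimates in this proof hold w.o.p.

**Step 1: comparison with gradient descent.** For $l\ge n_0$ let $y^l_i$, $i\ge l$, be gradient descent on $\Phi$ with steps $w_i$, started at $y_l^l=\Lambda_l$. By nonexpansiveness, deleting the terms $b_i$ from (6) after time $l$ changes $\Lambda_k$ by at most $\sum_{i=l+1}^kw_i\|b_i\|$. Lemma A.1 applies to the difference between the resulting sequence and $y^l$. Hence
$$\|\Lambda_k-y_k^l\|\lesssim\Big(\sum_{i=l+1}^kw_i^2\Big)^{1/2}+\sum_{i=l+1}^kw_i\|b_i\|.$$
With $S=t_k-t_l$, Lemmas 3.2 and 3.3 give
$$\|\Lambda_k-y_k^{n_0}\|\lesssim1+tw,\qquad\|\Lambda_k-y_k^l\|\lesssim\sqrt{wS}+aS\quad\text{for }l\ge n/2.\tag{12}$$

Jensen's inequality gives $\Phi(\Lambda)\ge\langle\Lambda,e_Q\rangle-\mathrm{KL}(Q\|G_{n_0})$. We have $\Phi(0)=0$ and $\|y_n^{n_0}\|\le\beta t$, so (10) yields
$$\sum_{i=n_0+1}^nw_i\|\nabla\Phi(y_{i-1}^{n_0})\|^2\le-2\Phi(y_n^{n_0})\lesssim1.$$
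By Cauchy–Schwarz, $\|y_n^{n_0}\|\lesssim\sqrt t$. Together with (12) this proves $\|\Lambda_n\|\lesssim ta$. Since gradient norms decrease along gradient descent, we also get $\|\nabla\Phi(y^{n_0}_{\lceil n/2\rceil})\|\lesssim t^{-1/2}$.

**Step 2: construction of $v$.** Let $q=\lceil1/\eta\rceil$. Choose deterministic indices $\lceil n/2\rceil=j_0<\dots<j_q=j$ such that $S_l=t_n-t_{j_l}$ satisfies $2\le S_l/S_{l+1}\le2n^\eta$. This is possible because $c\sqrt t\le S_0/T\le n$ and $T\to\infty$. Put
$$v_0=y^{n_0}_{j_0},\qquad v_{l+1}=y^{j_l}_{j_{l+1}},\qquad\delta_l=\|\Lambda_{j_l}-v_l\|,\qquad g_l=\|\nabla\Phi(v_l)\|.$$
Step 1 gives $g_0\lesssim a$ and $\delta_0\lesssim aS_0$. By (12), (7) and Lemma A.2,
$$\delta_{l+1}\lesssim\big(\sqrt{w/T}+a\big)S_l\lesssim a'S_{l+1},\qquad g_{l+1}\le3\big(g_l+2\delta_l/S_l\big).$$
Since $q$ is fixed, the $\mathcal F_j$-measurable point $v=v_q$ satisfies
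$$\|\nabla\Phi(v)\|\lesssim a',\qquad\|\Lambda_j-v\|\lesssim a'T=n^{-\eta}.$$

**Step 3: the nonlinear remainder.** Put $R(z)=\nabla\Phi(v+z)-\nabla\Phi(v)-Hz$. The second derivative of $s\mapsto\nabla\Phi(v+sz)$ is a third central moment. Its norm is at most $2\beta\operatorname{Var}_{\Gamma_{v+sz}}\langle z,\kappa_u\rangle$. If $\|z\|\le1$ and $s\in[0,1]$, then $d\Gamma_{v+sz}/d\Gamma_v\le e^{2\beta}$. Hence
$$\|R(z)\|\le C\langle z,Hz\rangle\qquad\text{for }\|z\|\le1.\tag{13}$$

For $j\le l\le i\le n$ let $z_i=\Lambda_i-v$, $s_i=1+t_i-t_j$ and $P_{l,i}=\prod_{k=l+1}^i(I-w_kH)$. Unrolling (6) gives
$$z_i=P_{j,i}z_j+\sum_{l=j+1}^iw_lP_{l,i}\big(\xi_l+\zeta_l+b_l-\nabla\Phi(v)-R(z_{l-1})\big).\tag{14}$$
For $\gamma\in\{0,\frac12,1\}$ we have
$$\|H^\gamma P_{l,i}\|\le\frac{C}{(1+t_i-t_l)^\gamma},\qquad\sum_{l=j+1}^i\frac{w_l}{(1+t_i-t_l)^\gamma\,s_{l-1}}\le\frac{C\log n}{s_i^\gamma}.\tag{15}$$
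The first bound follows from the spectral theorem. The second follows by splitting the sum where $t_l-t_j$ crosses $(t_i-t_j)/2$.

Let $z_i^\circ$ be the right side of (14) without the terms $R$. For $\gamma\in\{0,\frac12\}$, the three parts of $s_i^\gamma\|H^\gamma z_i^\circ\|$ are bounded as follows.

- The initial term is $\lesssim\|z_j\|\lesssim n^{-\eta}$.
- The noise term is $\lesssim\sqrt{ws_i}\lesssim n^{-2\eta}$ by Lemma A.1, since its coefficients are $\mathcal F_j$-measurable and obey (15).
- The terms $b_l-\nabla\Phi(v)$ contribute $\lesssim s_ia'\lesssim n^{-\eta}$.

Thus $s_i^\gamma\|H^\gamma z_i^\circ\|\le\varepsilon_n:=n^{C/\omega-\eta}$ for all $i$ and both values of $\gamma$.

We claim that $s_i^\gamma\|H^\gamma z_i\|\le2\varepsilon_n$ for all $i$ and both values of $\gamma$. This holds for $i=j$. If it holds before time $i$, then (13) gives $\|R(z_{l-1})\|\le C\varepsilon_n^2/s_{l-1}$ for $l\le i$. By (15), the terms $R$ then add at most $C\varepsilon_n^2\log n\le\varepsilon_n$. This closes the induction.

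**Step 4: conclusion.** Up to a negligible error, $e_n=\nabla\Phi(v)+Hz_n+R(z_n)$. Insert (14) and use (15) with $\gamma=1$.

- The initial term and all terms $R$ contribute $\lesssim\varepsilon_n/T\lesssim a'$.
- The terms $b_l$ and $\nabla\Phi(v)$ contribute $\lesssim a'$.
- The terms $\zeta_l$ contribute $\lesssim\sqrt w\,(w+1/t)^{1/2}\le a$. To see this, set $\zeta_l$ to zero whenever $\|e_{l-1}\|$ violates the bound of Lemma 3.2, and apply Lemma A.1. This modification is predictable and w.o.p. changes nothing.

What remains is $\sum_{l>j}w_lHP_l\xi_l$. ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 4.2(i)

We show that in Example 2.3, for $\theta\ge\frac13$, w.o.p.
$$G_n(\psi_1)\ge n^{-C/\omega}\,t^{-1/2}.\tag{16}$$

Let $f$ be the Lebesgue density of $\Gamma_{\Lambda_n}$. Up to a constant, $\log f$ is a sum of two functions. The first is the log-density of $G_{n_0}$, whose derivative is at most $n_0(B+2)\lesssim1$ in absolute value on $\Omega_n$. The second is $\langle\Lambda_n,\kappa_u\rangle$. Its second derivative is at most $C\|\Lambda_n\|$ in absolute value, and $\|\Lambda_n\|\lesssim ta\lesssim\sqrt t$ by Proposition 3.4.

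Take $h=n^{-C/\omega}t^{-1/4}$ with $C$ large. For $|u|\le\frac32$ we get $f(u+h)f(u-h)\ge f(u)^2/4$, and therefore
$$f(u+h)+f(u-h)\ge f(u).$$
Let $I$ be the open $h/2$-neighborhood of $\{-1,1\}$. The sets $I$, $I+h$ and $I-h$ are disjoint, so integrating over $I$ gives $\Gamma_{\Lambda_n}(I)\le\frac12$. Outside $I$ we have $\psi_1\ge h^2/4$. Thus $\Gamma_{\Lambda_n}(\psi_1)\ge h^2/8$, and Lemma 3.3(c) gives (16).

Since $\psi_1\ge0$, a bound of the same form holds for $\mathbb E\bar G_n(\psi_1)=\mathbb EG_n(\psi_1)$. Finally, $G^*(\psi_1)=0$, so (4) gives $\bar G_n(\psi_1)\lesssim\|\bar e_n\|$. ∎

### C.2 Proof of Theorem 4.2(ii)

We have $\mathbb E\|\bar e_i\|\ge\|\mathbb Ee_i\|$, so it suffices to rule out $\|\mathbb Ee_i\|=o(w_i)$. Suppose that this holds. Define
$$\varsigma(x)=\int(\kappa_u(x)-1)^2\,G^*(du),\qquad V(u)=\int\varsigma(x)\varphi(x-u)\,dx-\|\kappa_u-1\|^2.$$

The function $V$ is real analytic on $\mathbb R$. By (1), its first term is at most $Ce^{C|u|}$, whereas $\|\kappa_u\|^2\ge e^{u^2-C(1+|u|)}$. Hence $V\not\equiv0$, and $V$ has finitely many zeros in $U$. By Fubini's theorem, $G^*(V)=0$. Since $G^*$ has infinite support, $V$ must be positive somewhere in $U$. Choose an interval $I\subset U$ of positive length on which $V$ is bounded below by a positive constant.

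Let $\ell_i=\log(dG_i/dG_0)$. By (1), all moments of $r_i(u)$ are bounded uniformly in $i$ and $u\in U$. Taylor's formula gives
$$\begin{aligned}\mathbb E[\ell_i(u)-\ell_{i-1}(u)]\ge{}&-w_i\langle\mathbb Ee_{i-1},\kappa_u\rangle+w_i\int\mathbb E\Big[\frac{e_{i-1}(x)^2}{1+e_{i-1}(x)}\Big]\varphi(x-u)\,dx\\&-\frac{w_i^2}2\,\mathbb E(r_i(u)-1)^2-Cw_i^3.\end{aligned}$$
Theorem 5.1(i), applied to $u\mapsto\kappa_u(x)$, shows that $e_{i-1}(x)/\sqrt{w_i}\to\mathcal N(0,\varsigma(x)/2)$ in distribution for every $x$. We apply Fatou's lemma to the second term and dominated convergence to the third. This yields
$$\liminf_i\,w_i^{-2}\,\mathbb E[\ell_i(u)-\ell_{i-1}(u)]\ge\tfrac12V(u),$$
and the quotients on the left are bounded below uniformly in $i$ and $u$.

Let $Q_I$ be $G_0$ conditioned on $I$. Since $\sum_iw_i^2=\infty$, Fatou's lemma gives $\mathbb E\,Q_I(\ell_n)\to\infty$. This contradicts $Q_I(\ell_n)\le\mathrm{KL}(Q_I\|G_0)<\infty$. ∎

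### C.3 Proof of Theorem 5.2(i)

In Example 2.3 we have $\kappa_{\pm1}=1\pm\tanh$. With $\lambda=\|\tanh\|^2\in(0,1)$, this gives $\psi(\pm1)=\psi_0(\pm1)=\pm\lambda$. Thus $G^*(\psi)=0$ and $\sigma>0$.

Put $W_i=G_i(\psi_0)=\langle\tanh,e_i\rangle$ and write $e=e_{i-1}$. Then
$$\mathbb E_{i-1}[W_i-W_{i-1}]=w_i\int\psi_0(u)\Big(-\langle e,\kappa_u\rangle+\Big\langle\frac{e^2}{1+e},\kappa_u\Big\rangle\Big)\,G_{i-1}(du).$$
The second inner product is $\lesssim\|e\|^2$. The function $f(z)=\psi_0(z)\langle e,\kappa_z\rangle$ satisfies $|f|_{\mathbb D}\lesssim\|e\|$ and $G^*(f)=\lambda W_{i-1}$. By (4), $|G_{i-1}(f)-\lambda W_{i-1}|\lesssim\|e\|^2$. Hence
$$W_i=(1-\lambda w_i)W_{i-1}+w_iY_i+w_iR_i,$$
where the $Y_i$ are uniformly bounded martingale differences and $|R_i|\lesssim\|e_{i-1}\|^2$.

Unroll this recursion from $\lceil n/2\rceil$. Lemmas A.1 and 3.2 give $|W_n|\lesssim\sqrt w+1/t$ w.o.p. For $\theta>\frac12$, both $\sqrt w$ and $1/t$ are polynomially smaller than $t^{-1/2}$. By (16),
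$$Z_n=\frac{G_n(\psi_1)+W_n}{\sqrt w}\to+\infty\quad\text{in probability}.\qquad∎$$

### C.4 Proof of Theorem 5.2(ii)

We combine Baire's theorem with the moment matching method of [12, 3]. Let $\mathcal A_l$ be the set of all probability measures $G$ on $U$ such that, under sampling from $m_G$,
$$\mathbb P\big(|G_n(\psi)-G(\psi)|\le n^{-\theta/4}\big)\ge\tfrac34\qquad\text{for all }n\ge l.$$
These sets are closed in total variation, and by hypothesis they cover all probability measures on $U$. By Baire's theorem, one of them contains a ball. So there are $l$, $G^\circ$ and $s>0$ such that $(1-s)G^\circ+sQ\in\mathcal A_l$ for every probability measure $Q$ on $U$.

Let $E_k$ be the error of best uniform approximation of $\psi$ on $U$ by polynomials of degree at most $k$. By compactness, $E_k$ is the supremum of the corresponding errors on finite subsets of $U$. Linear programming duality [4] then gives probability measures $Q_1,Q_2$ with equal moments up to order $k$ and $Q_1(\psi)-Q_2(\psi)\ge E_k$. The Hermite expansion gives
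$$\int|m_{Q_1}-m_{Q_2}|\le\Big(\sum_{i>k}\frac{4M^{2i}}{i!}\Big)^{1/2}\le\frac{C^k}{\sqrt{k!}}.$$

For large $k$ take $n=\lfloor\sqrt{k!}/(4C^k)\rfloor$. The laws of $n$ observations under the two measures $(1-s)G^\circ+sQ_1$ and $(1-s)G^\circ+sQ_2$ are within $\frac14$ in total variation. The two events in the definition of $\mathcal A_l$ must therefore intersect, which gives $sE_k\le2n^{-\theta/4}$.

It follows that $E_k^{1/k}\to0$. By Bernstein's theorem [13], a function on an interval with this property extends to an entire function. ∎
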